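\documentclass[10pt,a4paper]{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Global Convergence in Linear Networks with Arbitrary Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a Deep Diagonal Linear Network, gradient flow reaches a global minimizer exponentially fast from almost every initialization. We prove that the same holds for every feedforward linear network with one output and trainable input weights. The network may be any directed acyclic graph, with arbitrary pruning, skip connections and frozen hidden weights. The loss is least squares, with an arbitrary design matrix and labels outside an explicit null set. Such networks can have exponentially many suboptimal critical levels and saddles at which the Hessian vanishes, and the usual conservation laws do not exclude these saddles. We first show that every trajectory converges. We then prove a criterion for the avoidance of degenerate saddles and verify it through an identity of scalar backpropagation. The restriction to one output is sharp: with two outputs and five edges, an open set of trajectories diverges at a suboptimal loss.
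\end{abstract}

\section{Introduction}

Neural networks are trained by descending a nonconvex loss from a random starting point. This works for very different wirings, including residual and pruned ones, and a theory of training should say which features of the wiring matter. Linear networks are a natural first test. With a scalar output, changing their connectivity leaves the set of predictors untouched and alters only the optimization problem.

For one wiring the answer is known. Labarri\`ere, Molinari, Rosasco, Vega and Villa \cite{source} study Deep Diagonal Linear Networks, $\theta=u^1\odot\dots\odot u^L$. They assume that in each coordinate a single layer has the smallest initial magnitude, which is almost surely true of a random initialization. They prove that gradient flow then decreases a Polyak--\L{}ojasiewicz loss exponentially fast. The reason is that the differences $(u^j_i)^2-(u^k_i)^2$ are conserved and keep the trajectory away from all saddles.

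This mechanism uses the fact that each input reaches the output along a single path. When there are several paths, their contributions can cancel, and the weights can then be large while the gradient and the Hessian both vanish. Already for fully connected networks, almost sure global convergence is the subject of a conjecture of Chitour, Liao and Couillet \cite{chitour}.

In this paper, the network is an arbitrary directed acyclic graph with inputs $1,\dots,d$ and one output $o$. Its effective parameter is
\[
\theta_i(w)=\sum_{\text{paths }\gamma\text{ from }i\text{ to }o}\ \prod_{e\in\gamma}w_e ,
\]
and the weights follow gradient flow on $\frac12\|X\theta(w)-y\|^2$. For every design matrix $X$ and almost every label vector $y$, we obtain the following results.
\begin{itemize}
\item Every trajectory has finite length, and hence converges (Proposition \ref{prop:conv}). The proof uses no conservation law.
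\item All suboptimal critical points, however degenerate, are almost surely avoided (Proposition \ref{prop:saddle}). This follows from a general criterion for analytic gradient flows (Theorem \ref{thm:crit}).
\item Outside a closed null set of initializations, the flow converges to a global minimizer and the loss decays exponentially (Theorem \ref{thm:main}). No assumption is made on width, depth, scale or balancedness. Gradient descent with small steps inherits the result.
\end{itemize}
If the first layer is dense, almost sure convergence to the optimal loss holds for all data (Corollary \ref{cor:dense}). This contains the scalar-output case of the conjecture of \cite{chitour}. With two outputs, both convergence and optimality can fail (Proposition \ref{prop:two}).

\subsection{Related works}

\paragraph{Diagonal networks} These models are mostly studied for their implicit bias \cite{woodworth,yun,zhao}. The convergence theorem of \cite{source} is our starting point. On diagonal graphs it remains more precise than ours, since its rate is explicit and it places no genericity condition on the loss.

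\paragraph{Fully connected networks} Their landscape contains non-strict saddles from depth three onwards \cite{kawaguchi,achour}. The conjecture of \cite{chitour} is proved there for one hidden layer. For any depth, Bah et al.\ \cite{bah} prove convergence to a critical point and, almost surely, optimality among matrices of some rank, which may be too small. Exponential rates are known for nearly balanced initializations with small loss \cite{arora}, for wide layers \cite{duhu}, and under conditions on the conserved imbalances \cite{min,imbalances}. See also \cite{zhang} for two layers. These arguments rely on dense layers.

\paragraph{Sparse networks} Spurious valleys created by sparsity are studied in \cite{lin,le}, and our two-output example is of the LU type considered in \cite{le}. The level sets of the neuronwise conservation laws \cite{du} on general graphs are studied in \cite{nurisso}. We know of no earlier global convergence theorem for arbitrary graphs.

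\paragraph{Saddle avoidance} Random initialization avoids saddles whose Hessian has a negative eigenvalue \cite{lee,panageas}. Degenerate saddles can attract open sets, as $x\mapsto x^3$ shows. On the other hand, the gradient flow of a harmonic function preserves volume, a classical fact related to Earnshaw's theorem. Theorem \ref{thm:crit} combines these two mechanisms on a center manifold, where volume is not preserved.

\subsection{Notation}
We write $[d]=\{1,\dots,d\}$ and $t_-=\max(-t,0)$. Norms are Euclidean for vectors and operator norms for matrices. The orthogonal projection onto a subspace $V$ is $\Pi_V$, and $M_V$ denotes the operator $\Pi_VM$ restricted to $V$. The Lebesgue measure of a set $Z$ is $|Z|$. The constant $C>0$ may change from line to line.

\section{Linear Networks with Arbitrary Connectivity}

A \emph{network} is a finite directed acyclic graph with input vertices $1,\dots,d$, which have no incoming edges, and a further vertex $o$, the output. An edge $e$ goes from $e^-$ to $e^+$ and carries a weight $w_e$, either trainable or frozen. Weights are not shared between edges. We denote by $E$ the set of trainable edges and by $w\in\R^E$ their weights. We require that all edges leaving the inputs be trainable and that no $\theta_i$ vanish identically.

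Frozen edges account for identity shortcuts and fixed linear layers. They also allow any learning rate $\eta_e>0$ on an edge $e$: insert after it a frozen edge of weight $\sqrt{\eta_e}$.

Let $X\in\R^{n\times d}$ have columns $x_1,\dots,x_d$, let $y\in\R^n$, and put
\[
\cL(\theta)=\tfrac12\|X\theta-y\|^2,\qquad \cL^*=\min\cL,\qquad F(w)=\cL(\theta(w)).
\]
We study the gradient flow
\begin{equation}\label{eq:gf}
\dot w(t)+\nabla F(w(t))=0 .
\end{equation}
It exists for all $t\ge0$, since $\|w(t)-w(0)\|^2\le tF(w(0))$.

Let $P_{vv'}$ be the sum, over all paths from $v$ to $v'$, of the product of their weights, with $P_{vv}=1$. Then $\partial_eP_{vv'}=P_{ve^-}P_{e^+v'}$. Writing $g=\nabla\cL(\theta)$, backpropagation reads
\begin{equation}\label{eq:bp}
\partial_eF=a_{e^-}b_{e^+},\qquad a_v=\sum_{i=1}^dg_iP_{iv},\qquad b_v=P_{vo}.
\end{equation}
For an input $i$, set $u_i=(w_e)_{e^-=i}$ and $\beta_i=(b_{e^+})_{e^-=i}$. The vector $\beta_i$ is a nonzero polynomial in the weights other than $u_1,\dots,u_d$, and
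\begin{equation}\label{eq:first}
\theta_i=\langle u_i,\beta_i\rangle,\qquad \nabla_{u_i}F=g_i\beta_i .
\end{equation}
In particular $\theta$ maps onto $\R^d$, so that $\min F=\cL^*$.

We first show that trajectories converge, then study the possible limits, and finally derive the convergence guarantees.

\subsection{On the behavior of the flow}

For $I\subset[d]$, let $V_I=\operatorname{span}\{x_i:i\in I\}$, and let $\mathcal V$ be the finite set of these subspaces. The best loss achievable in $V\in\mathcal V$ is
\[
c_V=\tfrac12\|y-\Pi_Vy\|^2 .
\]
At a critical point of $F$, \eqref{eq:first} gives $g_i\theta_i=0$ for all $i$. Hence
\begin{equation}\label{eq:critical}
X\theta=\Pi_{V_I}y\quad\text{and}\quad F=c_{V_I},\qquad\text{where }I=\{i:\theta_i\ne0\}.
\end{equation}
In particular, $F$ has finitely many critical values.

Call a number $c$ \emph{simple} if $c=c_V$ for at most one $V\in\mathcal V$. If $c_V$ is simple, then
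\begin{equation}\label{eq:strict}
g_i^*:=\langle x_i,\Pi_Vy-y\rangle\ne0\qquad\text{for all }i\in D:=\{i:x_i\notin V\},
\end{equation}
since otherwise $V+\R x_i$ would have the same value as $V$. If $c$ is not of the form $c_V$, we set $D=\emptyset$.

\begin{lemma}\label{lem:error}
Let $c$ be simple, and put $\zeta=\max_i|g_i\theta_i|$. There are $\tau,C>0$ such that, for every $\theta\in\R^d$ with $|\cL(\theta)-c|\le\tau$,
\begin{equation}\label{eq:error}
\Big|\cL(\theta)-c-\sum_{i\in D}g_i\theta_i\Big|\le C\zeta^2 .
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} The left side is at most $\tau+d\zeta$, so once $\tau$ is fixed we need only treat $\zeta\le\tau^2$. Let $r=X\theta-y$. For every $V\in\mathcal V$,
\begin{equation}\label{eq:split}
X\theta-\Pi_Vy=\Pi_Vr+\sum_{i:\,x_i\notin V}\theta_i\,\Pi_{V^\perp}x_i .
\end{equation}
Take $V=V_I$ with $I=\{i:|\theta_i|>\tau\}$. For $i\in I$ we have $|\langle x_i,r\rangle|=|g_i|\le\zeta/\tau$. Therefore
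\[
\|\Pi_Vr\|\le C_0\zeta/\tau,\qquad \|X\theta-\Pi_Vy\|\le C_0\tau,
\]
where $C_0$ depends only on $X$. It follows that $|c_V-c|=O(\tau)$. Since $\mathcal V$ is finite, a small enough $\tau$ forces $c_V=c$. If no subspace has this value, the case $\zeta\le\tau^2$ does not occur. Otherwise $V$ is the subspace in \eqref{eq:strict}, and a small enough $\tau$ also ensures $|g_i|\ge|g_i^*|/2$ for $i\in D$.

Fix such a $\tau$. Then $\theta_i=O(\zeta)$ for $i\in D$, and \eqref{eq:split} improves to $\|X\theta-\Pi_Vy\|=O(\zeta)$. In particular $g_i-g_i^*=O(\zeta)$. The claim now follows from
\[
\cL(\theta)-c=\sum_{i\in D}g_i^*\theta_i+\tfrac12\|X\theta-\Pi_Vy\|^2 .\tag*{\qedsymbol}
\]

\begin{proposition}\label{prop:conv}
Let $w$ solve \eqref{eq:gf}, and suppose that $c=\lim_{t\to\infty}F(w(t))$ is simple. Then the trajectory has finite length and converges to a critical point.
\end{proposition}

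\noindent\textbf{Proof.} We may assume that the trajectory is not stationary and, after a shift of time, that $\eps(t)=F(w(t))-c$ is positive and as small as needed. We show that the weights grow more slowly than any power of $1/\eps$.

Fix $\Lambda\ge1$, put $\delta=d^2/(4\Lambda)$, and consider
\[
S=1+\sum_{i\notin D}\|u_i\|^2+\Lambda\sum_{i\in D}\|u_i\|^2 .
\]
By \eqref{eq:first},
\begin{equation}\label{eq:zeta}
\frac12\frac{d}{dt}\|u_i\|^2=-g_i\theta_i,\qquad \zeta^2\le S\|\nabla F\|^2=-S\dot\eps .
\end{equation}
Lemma \ref{lem:error} gives
\[
\tfrac12\dot S\le d\zeta-\Lambda\eps+C\Lambda\zeta^2\le\Big(\frac{\delta}{\eps}+C\Lambda\Big)\zeta^2\le-\Big(\frac{\delta}{\eps}+C\Lambda\Big)S\dot\eps .
\]
Integrating, we get $\sqrt S\le C\eps^{-\delta}$, where constants may now depend on $\Lambda$ and on the trajectory.

Lemma \ref{lem:error} also gives $\eps\le C\zeta$, so \eqref{eq:zeta} yields $\eps^{1+\delta}\le C\|\nabla F\|$. Since $\|\dot w\|=-\dot\eps/\|\nabla F\|$, a second integration bounds all the weights:
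\[
1+\|w\|\le C\eps^{-\delta}.
\]
By Lemma \ref{lem:loj} in the appendix, $\eps^{\vartheta}\le C(1+\|w\|)^q\|\nabla F\|$, where $\vartheta<1$ and $q$ do not depend on $\Lambda$. Choose $\Lambda$ so large that $\vartheta+q\delta<1$. Then $\|\dot w\|\le-C\eps^{-\vartheta-q\delta}\dot\eps$, which is integrable. \qed

\medskip
This leads to the following assumptions on the data:
\begin{gather}
\text{every }c_V>\cL^*\text{ is simple,}\tag{$\mathcal D_0$}\label{eq:D0}\\
\text{every }c_V\text{ is simple.}\tag{$\mathcal D$}\label{eq:D}
\end{gather}
For every $X$, Assumption \eqref{eq:D} holds for all $y$ outside the finitely many quadrics $\|\Pi_Vy\|^2=\|\Pi_{V'}y\|^2$, $V\ne V'$. It therefore holds almost surely under any label noise with a density.

Assumption \eqref{eq:D0} also covers noiseless sparse regression: it holds for $y=X\theta^\star$, for every $\theta^\star$ and almost every $X$. Indeed, each $c_{V_I}$ agrees almost everywhere with a rational function of $X$. Consider two such functions that are not identically zero, indexed by $I$ and $I'$, and let $i\in I\setminus I'$. If $\theta_i^\star\ne0$, dilating $x_i$ fixes $c_{V_I}$ and sends $c_{V_{I'}}$ to infinity. If $\theta_i^\star=0$, moving $x_i$ towards $y$ fixes $c_{V_{I'}}$ and sends $c_{V_I}$ to zero. So the two functions are different.

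\paragraph{Can conservation laws exclude the saddles?} When all edges are trainable, the balance $\sum_{e^+=v}w_e^2-\sum_{e^-=v}w_e^2$ of each hidden vertex $v$ is conserved \cite{du}. In the diagonal case, generic balances exclude all suboptimal critical points \cite{source}. This is false in general.

Take three blocks in series, each made of two parallel paths with three edges. Then $\theta=f_1f_2f_3$, where each $f_j$ is a sum of two monomials. Let $F=\frac12(\theta-1)^2$. There are points with all weights nonzero and $f_1=f_2=f_3=0$, and at these points $\nabla F=0$ and $\nabla^2F=0$. The same holds after the rescaling $w_e(s)=\exp(s_{e^+}-s_{e^-})w_e$, where $s$ vanishes at the input and the output. The balances of $w(s)$ form the gradient of $s\mapsto\frac12\|w(s)\|^2$, whose Hessian is positive definite. Saddles with zero Hessian thus occur for an open set of balances.

\subsection{Avoidance of degenerate saddles}

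Call a critical point \emph{negligible} if it has a neighborhood $U$ such that the points whose forward trajectory stays in $U$ form a null set.

\begin{theorem}\label{thm:crit}
Let $F$ be any real analytic function near a critical point $w^*$, and let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\nabla^2F(w)$. If $\lambda_1(w^*)<0$, then $w^*$ is negligible. The same is true if $\nabla^2F(w^*)$ is positive semidefinite with a kernel of dimension $k\ge1$ and, in a neighborhood of $w^*$,
\begin{enumerate}
\item[(a)] the critical points form a set of zero $k$-dimensional Hausdorff measure;
\item[(b)] $\lambda_1+\dots+\lambda_k\le C\big((\lambda_1)_-^2+\|\nabla F\|\big)$.
\end{enumerate}
\end{theorem}

The first statement is the classical strict saddle case. For the second, the sum in (b) measures the contraction of volume on a center manifold. The term $\|\nabla F\|$ is integrable along a convergent trajectory. If $(\lambda_1)_-^2$ is integrable too, volume contracts by a bounded factor, and a set of positive measure cannot converge to a null set. If it is not integrable, the trajectory must linger repeatedly near unstable directions, and this is too unlikely to be offset by the contraction. The full proof is in Appendix \ref{app:proof}.

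To verify (b) for a network, let $J$ be the Jacobian of $w\mapsto\theta$ and write
\[
H:=\nabla^2F=A+B,\qquad A=J^\top X^\top XJ,\qquad B=\sum_ig_i\nabla^2\theta_i .
\]

\begin{lemma}\label{lem:identity}
We have $\tr B=0$. Moreover, $\|JBJ^\top\|\le C\|\nabla F\|$ on every bounded set.
\end{lemma}

\noindent\textbf{Proof.} Differentiating \eqref{eq:bp} with $g$ held fixed gives $B=\Gamma+\Gamma^\top$, where
\[
\Gamma_{ef}=a_{e^-}P_{e^+f^-}b_{f^+}\qquad(e,f\in E).
\]
The graph is acyclic, so $P_{e^+e^-}=0$ and $\Gamma$ has zero diagonal. Since $J_{ie}=P_{ie^-}b_{e^+}$,
\[
(J\Gamma)_{if}=\sum_{e\in E}P_{ie^-}\,b_{e^+}a_{e^-}\,P_{e^+f^-}b_{f^+}=\sum_{e\in E}(\partial_eF)\,P_{ie^-}P_{e^+f^-}b_{f^+}.
\]
Thus $J\Gamma=O(\|\nabla F\|)$, and $JBJ^\top=J\Gamma J^\top+(J\Gamma J^\top)^\top$. \qed

\medskip
The single output is essential here. It makes the factor $b_{e^+}$ in the Jacobian the same as the one in the gradient.

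\begin{proposition}\label{prop:saddle}
Every critical point $w^*$ whose value $F(w^*)$ is simple and larger than $\cL^*$ is negligible.
\end{proposition}

\noindent\textbf{Proof.} By Theorem \ref{thm:crit} we may assume $H(w^*)\succeq0$, and it suffices to check (a) and (b). Write $F(w^*)=c_V$ and let $D$ be as in \eqref{eq:strict}. This set is nonempty because $c_V>\cL^*$. All estimates below hold near $w^*$. By \eqref{eq:critical} and \eqref{eq:strict}, $g_i$ stays away from zero for $i\in D$, so \eqref{eq:first} gives
\begin{equation}\label{eq:beta}
\|\beta_i\|\le C\|\nabla F\|\qquad(i\in D).
\end{equation}

Define $\psi:\R^E\to V$ by $\psi(w)=\Pi_VX\theta(w)$. Its derivative in $u_i$ is $(\Pi_Vx_i)\beta_i^\top$. By \eqref{eq:critical}, the columns with $\theta_i(w^*)\ne0$ span $V$, and they have $\beta_i(w^*)\ne0$. Hence $\psi$ is a submersion near $w^*$, already as a function of $u_1,\dots,u_d$. Let $T=T(w)=\ker d\psi(w)$, let $k=\dim T$, and put $\nu=\|B_T\|$.

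\emph{Step 1: the trace of $B_T$.} The space $T^\perp$ has an orthonormal basis of vectors $J^\top\xi$ with $\xi$ uniformly bounded. By Lemma \ref{lem:identity},
\begin{equation}\label{eq:trB}
|\tr B_T|=|\tr B_{T^\perp}|\le C\|\nabla F\| .
\end{equation}

\emph{Step 2: the trace of $A_T$.} Let $i\in D$, let $e$ be an edge leaving $i$, and let $\mathbf 1_e$ be the corresponding basis vector. We have $d\psi\,\mathbf 1_e=b_{e^+}\Pi_Vx_i$, so \eqref{eq:beta} gives $\|\mathbf 1_e-\Pi_T\mathbf 1_e\|\le C\|\nabla F\|$. In particular $k\ge1$. Since $B\mathbf 1_e=g_i\nabla b_{e^+}$, it follows that
\[
\|\Pi_T\nabla b_{e^+}\|\le C(\nu+\|\nabla F\|).
\]
Now $\nabla\theta_i=\sum_{e^-=i}(b_{e^+}\mathbf 1_e+w_e\nabla b_{e^+})$, so $\|\Pi_T\nabla\theta_i\|$ satisfies the same bound. For $h\in T$ we have $\Pi_VXJh=0$, and therefore $XJh=\sum_{i\in D}\langle\nabla\theta_i,h\rangle\Pi_{V^\perp}x_i$. This proves
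\begin{equation}\label{eq:trA}
0\le\tr A_T\le C(\nu+\|\nabla F\|)^2 .
\end{equation}

\emph{Step 3: the Hessian at $w^*$.} In this step everything is evaluated at $w^*$. Let $K=\ker A$. The space $K^\perp$ lies in the range of $J^\top$, so Lemma \ref{lem:identity} gives $B_{K^\perp}=0$ and $\tr B_K=0$. As $B_K=H_K\succeq0$, we get $H_K=0$. Since $H\succeq0$, this means that $H$ annihilates $K$, and then so does $B$. Together with $B_{K^\perp}=0$, this gives $B=0$.

Thus $\nu(w^*)=0$, and \eqref{eq:trA} shows that $T\subset K$. The inclusion $K\subset T$ is clear. Hence $\ker H(w^*)=T(w^*)$ has dimension $k$.

\emph{Step 4: condition (b).} A symmetric $k\times k$ matrix $M$ satisfies $\|M\|\le k(\lambda_{\min}(M))_-+|\tr M|$. We apply this to $B_T=H_T-A_T$, whose least eigenvalue is at least $\lambda_1-\tr A_T$. By \eqref{eq:trB} and \eqref{eq:trA},
\[
\nu\le k(\lambda_1)_-+C\nu^2+C\|\nabla F\| .
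\]
Since $\nu$ is continuous and vanishes at $w^*$, the term $C\nu^2$ can be absorbed. Using \eqref{eq:trB} and \eqref{eq:trA} once more, we obtain
\[
\lambda_1+\dots+\lambda_k\le\tr H_T\le C\big((\lambda_1)_-^2+\|\nabla F\|\big),
\]
where the first inequality is Ky Fan's minimum principle.

\emph{Step 5: condition (a).} All critical points near $w^*$ have value $c_V$. By \eqref{eq:critical}, they lie on the $k$-dimensional manifold $\{\psi=\Pi_Vy\}$. Since $\psi$ is a submersion in $u_1,\dots,u_d$, the projection of this manifold onto the remaining weights is a submersion. Fix $i\in D$. By \eqref{eq:beta}, critical points project into the zero set of the nonzero polynomial $\beta_i$. They therefore form a null subset of the manifold. \qed

\subsection{Convergence guarantees}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider any network with one output, trained by \eqref{eq:gf}.
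\begin{enumerate}
\item Under \eqref{eq:D0}, $\cL(\theta(t))\to\cL^*$ for almost every initialization.
\item Under \eqref{eq:D}, every trajectory converges. There is a closed null set $Z\subset\R^E$ such that, for each $w(0)\notin Z$, the limit is a global minimizer and there is $\sigma>0$ with
\[
\forall t\ge0,\qquad \cL(\theta(t))-\cL^*\le e^{-2\sigma t}\big(\cL(\theta(0))-\cL^*\big).
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.}\\
1. Let $Z$ be the set of initializations whose limiting loss exceeds $\cL^*$. By Propositions \ref{prop:conv} and \ref{prop:saddle}, their trajectories converge to negligible critical points. Cover the negligible points by countably many open sets $U$ as in the definition. A trajectory starting in $Z$ stays in one of them from some integer time onwards. The time-$m$ maps of the flow are local diffeomorphisms, so preimages of null sets are null. Hence $Z$ is null.

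\noindent 2. All trajectories converge by Proposition \ref{prop:conv}. An initialization lies outside $Z$ exactly when its loss eventually falls below every $c_V>\cL^*$. This is an open condition, so $Z$ is closed.

Let $w(0)\notin Z$ and let $w_\infty$ be the limit. For $c=\cL^*$ we have $D=\emptyset$. Lemma \ref{lem:error} and \eqref{eq:zeta} then give
\begin{equation}\label{eq:pl}
F-\cL^*\le C_1\|\nabla F\|^2\qquad\text{near }w_\infty .
\end{equation}
If $F(w(0))=\cL^*$ there is nothing to prove. Otherwise the trajectory is not stationary, and $\|\nabla F\|^2/(F-\cL^*)$ is positive and continuous along it. By \eqref{eq:pl}, its infimum $2\sigma$ is positive, and Gr\"onwall's inequality concludes. \qed

\medskip
Say that the first layer is \emph{dense} if each input has exactly one edge to each vertex of a common set, and no other edge. The rest of the graph remains arbitrary.

\begin{corollary}\label{cor:dense}
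If the first layer is dense, the first conclusion of Theorem \ref{thm:main} holds for all data, and the second holds whenever $X^\top y\ne0$.
\end{corollary}

\noindent\textbf{Proof.} If $X^\top y=0$, every $c_V$ equals $\cL^*$ and \eqref{eq:D0} holds. Suppose now that $X^\top y\ne0$. We can write $\theta=W\beta$, where $W$ is the matrix of input weights. For $O\in SO(d)$, the isometry $W\mapsto O^\top W$ conjugates the flow for $X$ to the flow for $XO$. It is thus enough to find $O$ such that $(XO,y)$ satisfies \eqref{eq:D}.

Let $r$ be the rank of $X$. For almost every $O$, any $r$ columns of $XO$ are independent. Two distinct spans can then be written $V_I,V_{I'}$ with $\#I\le r$, $\#I'<r$ and some $i\in I\setminus I'$. The difference $c_{V_I}-c_{V_{I'}}$ is a rational function on the connected group $SO(d)$, and we check that it is not identically zero.

Take the $i$-th column $o_i$ of $O$ parallel to the minimum-norm minimizer of $\cL$. As $\ker X\subset o_i^\perp$, the space $X(o_i^\perp)$ has dimension $r-1$ and does not contain $Xo_i$. For a generic choice of the other columns, both families indexed by $I$ and $I'$ are independent, and $c_{V_I}=\cL^*<c_{V_{I'}}$. \qed

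\begin{corollary}\label{cor:gd}
Assume \eqref{eq:D} and let $w_0\notin Z$. For all sufficiently small $\eta>0$, the iterates $w_{j+1}=w_j-\eta\nabla F(w_j)$ converge to a global minimizer, and $F(w_j)-\cL^*$ decays geometrically.
\end{corollary}

\noindent\textbf{Proof.} Take a ball around $w_\infty$ on which \eqref{eq:pl} holds, and put $\eps_j=F(w_j)-\cL^*$. For small $\eta$ and $w_j$ in this ball, the descent lemma gives $\eps_{j+1}\le\eps_j-\frac\eta2\|\nabla F(w_j)\|^2$. Hence
\[
\eps_{j+1}\le\Big(1-\frac{\eta}{2C_1}\Big)\eps_j,\qquad \|w_{j+1}-w_j\|\le4\sqrt{C_1}\,\big(\sqrt{\eps_j}-\sqrt{\eps_{j+1}}\big).
\]
There is therefore a smaller ball, independent of $\eta$, from which the iterates stay in the first ball and converge as claimed. The flow enters the smaller ball in finite time, and so does its Euler scheme for small $\eta$. \qed

\medskip
Reversing all edges gives the same results for networks with one input and several outputs. They do not extend to two inputs and two outputs. Consider one hidden vertex and one skip edge, so that the network computes
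\[
\Theta=\begin{pmatrix}u_1v_1&u_1v_2\\u_2v_1&u_2v_2+s\end{pmatrix},\qquad F=\frac12\sum_{i,j}(\Theta_{ij}-Y_{ij})^2 .
\]

\begin{proposition}\label{prop:two}
For every $Y$ close to $\left(\begin{smallmatrix}-1&3\\3&0\end{smallmatrix}\right)$ we have $\min F=0$. Yet, from a nonempty open set of initializations, the trajectory is unbounded and $F>Y_{11}^2/2$ at all times.
\end{proposition}

\noindent\textbf{Proof.} Every matrix with a nonzero $(1,1)$ entry is realizable, so $\min F=0$. Consider the open set on which $\Theta_{11}>0$ and $F<\frac12\min(Y_{12}^2,Y_{21}^2)$. It contains the point $u=v=(1,3)$, $s=-9$. Along a trajectory starting in this set, $\Theta_{12}$ and $\Theta_{21}$ cannot vanish. Hence neither can $u_1$ or $v_1$, so $\Theta_{11}$ stays positive and $F>Y_{11}^2/2$.

A bounded trajectory would accumulate at a critical point with $F>0$ and $u_1v_1\ne0$. No such point exists, because the Jacobian of $\Theta$ is onto when $u_1v_1\ne0$. \qed

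\section{Conclusion and Perspectives}

For generic least squares data, almost sure exponential convergence is a property of all linear networks with a scalar output and trainable input weights. In the diagonal case it can be read off the conserved quantities. In general it comes from the inability of the flow to compress enough volume onto the saddles.

Our result has two limitations. The rate $\sigma$ is not explicit, and it would be useful to know its distribution under standard initializations. We also do not treat data with ties between suboptimal levels, except when the first layer is dense, and we do not know whether \eqref{eq:D0} can be removed. Beyond these points, Proposition \ref{prop:two} raises the question of which graphs with several outputs retain the guarantee.

\begin{thebibliography}{99}\small
\bibitem{achour} E.~M. Achour, F.~Malgouyres, S.~Gerchinovitz. The loss landscape of deep linear neural networks: a second-order analysis. \emph{JMLR} 25, 2024.
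\bibitem{arora} S.~Arora, N.~Cohen, N.~Golowich, W.~Hu. A convergence analysis of gradient descent for deep linear neural networks. \emph{ICLR}, 2019.
\bibitem{bah} B.~Bah, H.~Rauhut, U.~Terstiege, M.~Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. \emph{Information and Inference} 11, 2022.
\bibitem{bcr} J.~Bochnak, M.~Coste, M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{chitour} Y.~Chitour, Z.~Liao, R.~Couillet. A geometric approach of gradient descent algorithms in linear neural networks. \emph{Math. Control Relat. Fields} 13, 2023.
\bibitem{dk} D.~D'Acunto, K.~Kurdyka. Explicit bounds for the \L{}ojasiewicz exponent in the gradient inequality for polynomials. \emph{Ann. Polon. Math.} 87, 2005.
\bibitem{duhu} S.~S. Du, W.~Hu. Width provably matters in optimization for deep linear neural networks. \emph{ICML}, 2019.
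\bibitem{du} S.~S. Du, W.~Hu, J.~D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. \emph{NeurIPS}, 2018.
\bibitem{kawaguchi} K.~Kawaguchi. Deep learning without poor local minima. \emph{NeurIPS}, 2016.
\bibitem{source} H.~Labarri\`ere, C.~Molinari, L.~Rosasco, C.~Vega, S.~Villa. Optimization insights into deep diagonal linear networks. arXiv:2412.16765.
\bibitem{le} Q.-T. Le, E.~Riccietti, R.~Gribonval. Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. \emph{SIAM J. Matrix Anal. Appl.} 44, 2023.
\bibitem{lee} J.~D. Lee, M.~Simchowitz, M.~I. Jordan, B.~Recht. Gradient descent only converges to minimizers. \emph{COLT}, 2016.
\bibitem{lin} D.~Lin, R.~Sun, Z.~Zhang. On the landscape of one-hidden-layer sparse networks and beyond. \emph{Artificial Intelligence} 309, 2022.
\bibitem{loj} S.~\L{}ojasiewicz. \emph{Ensembles semi-analytiques}. IH\'ES notes, 1965.
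\bibitem{min} H.~Min, R.~Vidal, E.~Mallada. On the convergence of gradient flow on multi-layer linear models. \emph{ICML}, 2023.
\bibitem{nurisso} M.~Nurisso, P.~Leroy, G.~Petri, F.~Vaccarino. Topology and geometry of the learning space of ReLU networks: connectivity and singularities. arXiv:2602.00693.
\bibitem{panageas} I.~Panageas, G.~Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. \emph{ITCS}, 2017.
\bibitem{sstc} L.~P. Shilnikov, A.~L. Shilnikov, D.~V. Turaev, L.~O. Chua. \emph{Methods of Qualitative Theory in Nonlinear Dynamics, Part I}. World Scientific, 1998.
\bibitem{imbalances} What layer imbalances guarantee in deep linear networks. Preprint, arXiv:2612.47420.
\bibitem{woodworth} B.~Woodworth et al. Kernel and rich regimes in overparametrized models. \emph{COLT}, 2020.
\bibitem{yun} C.~Yun, S.~Krishnan, H.~Mobahi. A unifying view on implicit bias in training linear neural networks. \emph{ICLR}, 2021.
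\bibitem{zhang} S.~Y. Zhang, G.~Peyr\'e. Global exponential convergence of two-layer linear network training. arXiv:2610.09356.
\bibitem{zhao} J.~Zhao, J.~Wang, J.~Yang, Z.~Bai, Y.~Zhang. Gradient flow dynamics and implicit bias of diagonal linear networks under infinitesimal initialization. arXiv:2607.12332.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Background: gradient inequalities and center manifolds}

We use two classical results.

\paragraph{The \L{}ojasiewicz inequality} If $F$ is real analytic near $w^*$, there is $\vartheta\in(\frac12,1)$ such that $|F-F(w^*)|^\vartheta\le C\|\nabla F\|$ near $w^*$ \cite{loj}. If $F$ is a polynomial, $\vartheta$ can be chosen to depend only on its degree and on the number of variables \cite{dk}.

\paragraph{The reduction theorem} Consider an equilibrium of a $C^\infty$ vector field whose linearization has $k$ eigenvalues on the imaginary axis and all others in the open left half-plane. For every finite $r$, there are local $C^r$ coordinates $(z,z')$, centered at the equilibrium and with $z\in\R^k$, in which the system reads
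\begin{equation}\label{eq:reduction}
\dot z=Y(z),\qquad \dot z'=Q(z,z')\,z' .
\end{equation}
The center manifold $\{z'=0\}$ is tangent to the center eigenspace \cite[Chapter 5]{sstc}.

\medskip
The first result has the following global consequence.

\begin{lemma}\label{lem:loj}
For a polynomial $F$ and $c\in\R$, there are $\vartheta<1$ and $q,C,\eps_0>0$ such that
\[
|F(w)-c|^\vartheta\le C(1+\|w\|)^q\|\nabla F(w)\|\qquad\text{whenever }|F(w)-c|\le\eps_0 .
\]
\end{lemma}

\noindent\textbf{Proof.} A polynomial has finitely many critical values. Choose $\eps_0$ so that none of them, except possibly $c$, lies within $\eps_0$ of $c$, and let $\vartheta$ be the uniform exponent above. By compactness, the supremum of $|F-c|^\vartheta/\|\nabla F\|$ over $\{\|w\|\le R,\ 0<|F-c|\le\eps_0\}$ is finite for each $R$, with the convention $\sup\emptyset=0$. It is a nondecreasing semialgebraic function of $R$, so it grows at most polynomially \cite[Section 2.6]{bcr}. \qed

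\subsection{Time spent near an unstable direction}

The next lemma is a quantitative form of the usual invariant cone argument.

\begin{lemma}\label{lem:cone}
Let $S$ be a symmetric $k\times k$ matrix with largest eigenvalue $\mu>0$. Let $Y$ be a $C^1$ vector field whose Jacobian satisfies $\|J_Y-S\|\le\mu/(2k)$ on a compact convex set $\mathcal B\subset\R^k$ of diameter $\rho$. Then the points whose trajectory stays in $\mathcal B$ during $[0,t]$ form a set of measure at most $\rho^ke^{-\mu t/(2k)}$.
\end{lemma}

\noindent\textbf{Proof.} Put $\gamma=\mu/k$. One of the $k$ intervals $(j\gamma,(j+1)\gamma)$, $0\le j<k$, contains no eigenvalue of $S$. Hence there are $a\ge0$ and an $S$-invariant orthogonal splitting $\R^k=E_+\oplus E_-$, with $E_+\ne0$, such that $S\succeq a+\gamma$ on $E_+$ and $S\preceq a$ on $E_-$.

The difference $h=h_++h_-$ of two trajectories in $\mathcal B$ satisfies $\|\dot h-Sh\|\le\frac\gamma2\|h\|$. For $\Delta=\|h_+\|^2-\|h_-\|^2$, this gives
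\[
\tfrac12\dot\Delta\ge(a+\gamma)\|h_+\|^2-a\|h_-\|^2-\tfrac\gamma2\|h\|^2=\big(a+\tfrac\gamma2\big)\Delta .
\]
If $h(0)\in E_+$, then $\rho^2\ge\Delta(t)\ge e^{\gamma t}\|h(0)\|^2$. So each slice of the set parallel to $E_+$ has diameter at most $\rho e^{-\gamma t/2}$, and Fubini's theorem concludes. \qed

\subsection{Detailed proof of Theorem \ref{thm:crit}}\label{app:proof}

If $\lambda_1(w^*)<0$, apply Lemma \ref{lem:cone} to $-\nabla F$ on a small ball, with $S=-\nabla^2F(w^*)$, and let $t\to\infty$. We turn to the degenerate case.

\paragraph{Step 1: reduction} Take $C^4$ coordinates as in \eqref{eq:reduction} for the field $-\nabla F$. Let $\mathcal N=\{z'=0\}$ and let $\phi_t$ be the flow of $Y$. Let $U\subset\R^k$ be a small closed ball centered at $0$, and let
\[
\mathcal T=\{z\in U:\phi_t(z)\in U\text{ for all }t\ge0\}.
\]
Since $z$ evolves autonomously, it suffices by Fubini's theorem to prove that $|\mathcal T|=0$.

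Let $H_{\mathcal N}$ be the compression of $H=\nabla^2F$ to the tangent space of $\mathcal N$. The field $\nabla F$ is tangent to $\mathcal N$. By the Gauss formula, its covariant derivative along $\mathcal N$ is $H_{\mathcal N}$, and for a tangent vector $\xi$ the normal component of $H\xi$ is $\mathrm{II}(\xi,\nabla F)$, where $\mathrm{II}$ is the second fundamental form. Thus $H$ is block diagonal along $\mathcal N$, up to an error $O(\|\nabla F\|)$.

Near $w^*$, the tangent block is small and the normal block is uniformly positive definite. By Weyl's inequality, the eigenvalues of $H_{\mathcal N}$ equal $\lambda_1,\dots,\lambda_k$ up to $O(\|\nabla F\|)$.

Put $\mu(z)=(\lambda_{\min}(H_{\mathcal N}(z)))_-$. This function is Lipschitz and vanishes at $0$. In the coordinate $z$, the Jacobian of $Y$ differs from its covariant derivative by $O(\|Y\|)$, and $\|Y\|$ is comparable to $\|\nabla F\|$. Hence (b) gives
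\begin{equation}\label{eq:div}
J_Y=-H_{\mathcal N}+O(\|Y\|),\qquad \operatorname{div}Y\ge-C(\mu^2+\|Y\|).
\end{equation}
Here $H_{\mathcal N}(z)$ is self-adjoint for the metric of $\mathcal N$ at $z$, which is uniformly equivalent to the Euclidean one. We take $U$ so small that \eqref{eq:div}, the \L{}ojasiewicz inequality at $w^*$, condition (a) and the bound $\mu\le1$ all hold on the ball $2U$.

Along a trajectory in $\mathcal T$ we have $\liminf\|\nabla F\|=0$, so $\eps=F-F(w^*)$ decreases to $0$. The \L{}ojasiewicz inequality gives $\eps^{2\vartheta}\le-C\dot\eps$ and bounds the remaining length by $C\eps^{1-\vartheta}$. So there is $\kappa\in(0,1]$ such that, uniformly in $z\in\mathcal T$,
\begin{equation}\label{eq:tail}
\int_t^\infty\|Y(\phi_s(z))\|\,ds\le C(1+t)^{-\kappa}.
\end{equation}
Liouville's formula, \eqref{eq:div} and \eqref{eq:tail} yield
\begin{equation}\label{eq:jac}
\det J_{\phi_t}(z)\ge e^{-C(1+K(t))},\qquad K(t):=\int_0^t\mu(\phi_s(z))^2\,ds .
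\end{equation}

\paragraph{Step 2: lingering is rare} Fix a small $\eta>0$, with $\eta\operatorname{Lip}(\mu)\le1/10$. For $M\ge1$, let $\mathcal R_M$ be the set of $z\in U$ such that $\mu(z)>0$ and the trajectory of $z$ has length at most $2\eta\mu(z)$ during $[0,M/\mu(z)]$. We claim that
\begin{equation}\label{eq:ridge}
|\mathcal R_M|\le Ce^{-M/(4k)} .
\end{equation}

Let $z\in\mathcal R_M$, put $\mu_0=\mu(z)$, and let $\mathcal B\subset2U$ be the closed ball of radius $5\eta\mu_0$ around $z$. Since $M/\mu_0\ge1$, some point of $\mathcal B$ has speed at most $2\eta\mu_0$. Hence $\|Y\|\le C\eta\mu_0$ on $\mathcal B$, and \eqref{eq:div} gives
\[
\|J_Y+H_{\mathcal N}(z)\|\le C\eta\mu_0\qquad\text{on }\mathcal B,
\]
with $C$ independent of $\eta$, $z$ and $M$. For small $\eta$, Lemma \ref{lem:cone} therefore applies on $\mathcal B$, with $S=-H_{\mathcal N}(z)$ and the inner product of $\mathcal N$ at $z$.

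A point of $\mathcal R_M$ within distance $\eta\mu_0$ of $z$ has $\mu\le2\mu_0$, so it stays in $\mathcal B$ for time $M/(2\mu_0)$. Thus $\mathcal R_M$ fills a fraction at most $Ce^{-M/(4k)}$ of the ball of radius $\eta\mu_0$ around $z$. By Vitali's covering lemma, countably many of these balls cover $\mathcal R_M$ while the concentric balls of one fifth the radius are disjoint. Their total volume is at most $5^k|2U|$, which proves \eqref{eq:ridge}.

\paragraph{Step 3: $K(\infty)$ is finite almost everywhere on $\mathcal T$} Write $z(t)=\phi_t(z)$. If $\mu$ is positive at the limit of $z(t)$, then $z(m)$ lies in the null set $\bigcap_M\mathcal R_M$ for all large integers $m$. Such points $z$ form a null set, and we discard them. For the others, \eqref{eq:tail} gives
\begin{equation}\label{eq:mudecay}
\mu(z(t))\le C(1+t)^{-\kappa}.
\end{equation}

Suppose that $K(\infty)=\infty$. Since $\prod_{l\ge2}(1-l^{-2})>0$, there are infinitely many $l$ with
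\begin{equation}\label{eq:growth}
K(2^{l+1})-K(2^l)\ge l^{-2}K(2^{l+1}),\qquad K(2^{l+1})\ge1 .
\end{equation}
For such an $l$, partition $[2^l,2^{l+1}]$ as follows. Set $t_0=2^l$. Given $t_j$, put $\mu_j=\max\{\mu(z(t_j)),2^{-l}\}$. Let $t_{j+1}$ be the time at which the length traveled since $t_j$ reaches $\eta\mu_j$, or $2^{l+1}$ if that comes first. There are finitely many pieces, and on the $j$-th one $\mu$ differs from $\mu(z(t_j))$ by at most $\mu_j/2$.

All pieces but the last have length $\eta\mu_j$. Applying \eqref{eq:tail} to these and \eqref{eq:mudecay} to the last one, we get $\sum_j\mu_j\le C2^{-\kappa l}$. Therefore
\[
K(2^{l+1})-K(2^l)\le4\sum_j\mu_j^2(t_{j+1}-t_j)\le C2^{-\kappa l}\max_j\mu_j(t_{j+1}-t_j).
\]
By \eqref{eq:growth}, some piece satisfies
\begin{equation}\label{eq:long}
\mu_j(t_{j+1}-t_j)\ge C^{-1}2^{\kappa l}l^{-2}K(2^{l+1}).
\end{equation}
For large $l$, the right side exceeds $4$. Since $t_{j+1}-t_j\le2^l$ and $\mu_j\le1$, it follows that $\mu_j=\mu(z(t_j))$ and $t_{j+1}-t_j\ge4$.

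Let $m=\lceil t_j\rceil$. Then $\mu(z(m))\ge\mu_j/2$, and at least half of the duration of the piece remains after time $m$. Hence $z(m)\in\mathcal R_M$ for $1\le M\le\mu_j(t_{j+1}-t_j)/4$. Put $p=\lceil K(2^{l+1})\rceil$. As $m\le2^{l+1}$, \eqref{eq:long} allows $M=pm^{\kappa/2}$ when $l$ is large.

We have shown that, for infinitely many $m$, there is an integer $p\ge1$ such that $z$ belongs to
\[
\mathcal E_{m,p}=\big\{z\in\mathcal T:\ K(m)\le p,\ \phi_m(z)\in\mathcal R_{pm^{\kappa/2}}\big\}.
\]
The map $\phi_m$ is injective, so \eqref{eq:jac} and \eqref{eq:ridge} give
\[
|\mathcal E_{m,p}|\le C\exp\Big(Cp-\frac{p\,m^{\kappa/2}}{4k}\Big).
\]
For $m_0$ large, these bounds are summable over $m\ge m_0$ and $p\ge1$. By the Borel--Cantelli lemma, $K(\infty)<\infty$ almost everywhere on $\mathcal T$.

\paragraph{Step 4: conclusion} For an integer $p$, let $\mathcal T_p=\{z\in\mathcal T:K(\infty)\le p\}$. By \eqref{eq:jac},
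\[
|\mathcal T_p|\le e^{C(1+p)}\,|\phi_t(\mathcal T_p)|\qquad\text{for all }t\ge0 .
\]
By \eqref{eq:tail}, the set $\phi_t(\mathcal T_p)$ lies within distance $C(1+t)^{-\kappa}$ of the zero set of $Y$ in $U$. This zero set is compact, and it is null by (a). Letting $t\to\infty$ gives $|\mathcal T_p|=0$. Together with Step 3, this shows that $|\mathcal T|=0$. \qed

\end{document}
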